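\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}

\title{\LARGE\bf A Data-Length Threshold for New Trajectories in the Fundamental Lemma for Analytic Flat Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fundamental lemma for flat nonlinear systems represents all trajectories of length $L$ through Hankel matrices of $r$ basis functions. Its excitation condition requires about $(r+1)L$ samples. In this paper, we ask which trajectories are represented exactly when fewer samples are available. We consider globally flat single-input single-output systems, $r\ge2$ real analytic basis functions that span the nonlinearity and can be persistently excited of every order, and almost every noise-free record of length $N\sim\theta L$. For $\theta<r$ and large $L$, the representation contains only the recorded windows and, possibly, their negatives and zero. For $r\le\theta\le r+1$, the represented trajectories form a set of dimension $(\theta-r)L+o(L)$. For $r\ge3$ and generic polynomial basis functions of high degree, we determine the threshold and the dimension exactly at every horizon. Finally, we discuss the consequences for simulation and output matching and give examples.
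\end{abstract}

\section{Introduction}
Direct data-based methods use measured trajectories in place of a model. Many of them rest on the fundamental lemma \cite{Willems}, by which the windows of one persistently exciting trajectory span the finite-length behavior of a controllable linear time-invariant (LTI) system. Simulation and control then reduce to linear algebra \cite{MR}. If the record is too short, this representation degrades gradually. Two independent windows already span a plane of trajectories, and each further independent window adds a dimension. Insufficient data can therefore still solve particular prediction problems \cite{Stevens}.

The lemma was extended to Hammerstein--Wiener systems in \cite{BA} and to flat systems in \cite{Flat}. The latter result uses $r$ basis functions and needs $N\ge(r+1)L+n-1$ samples, where $L$ is the horizon and $n$ the system order. Subsequent work treats several inputs and inexact basis functions \cite{FL}, input design \cite{PE}, kernels \cite{MF}, and implicit polynomial systems \cite{Sasfi}. The exact representations in these works rely on rank conditions. Without such a condition, \cite{FL} bounds the simulation error in terms of the attained residual, and \cite{Flat} remarks that infinitely many basis functions typically allow only a subset of the trajectories to be approximated. However, every solution of the equation in \cite{Flat} is a true trajectory, whether or not the data are exciting. This suggests a question that, to our knowledge, has not been studied: \emph{how long must a record be before the representation yields even one trajectory that was not recorded?}

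The closest result is the generalized trisecant lemma \cite[Theorem 4.6.14]{FOV}; see also \cite{JLV,RSW}. It states that the span of $M$ general points on an irreducible nondegenerate complex projective variety of codimension at least $M$ contains no further point of the variety. This does not apply to Hankel matrices, since $M$ overlapping windows depend on $M+L-1$ numbers rather than $ML$. The conclusion can in fact fail under overlap. For $F(w_0,w_1)=\Gamma(w_1)-\Gamma(w_0)$ with any curve $\Gamma$, one has $F(y_0,y_1)+F(y_1,y_2)=F(y_0,y_2)$.

Our results concern globally flat single-input single-output systems, analytic basis functions that are not all affine in the flat output, and almost every noise-free record. Let $M=N-L+1$ be the number of windows and $c_L$ the number of independent nonlinear equations in the representation. If the basis functions can be persistently excited of order $L$, then $c_L=(r-1)(L-n)$. In Section III, we show the following.
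\begin{itemize}
\item For $M\ge c_L$, the represented set has dimension at least $\min\{L,M-c_L\}$.
\item For $M\le(1-\varepsilon)c_L$ and $L\ge L_0(n,\varepsilon)$, it contains at most the recorded windows, their negatives, and zero. The bound $L_0$ is large, but does not otherwise depend on the system or the basis functions. This is the main result. It comes with an asymptotically matching upper bound on the dimension.
\item For $r\ge3$ and generic polynomial basis functions of high degree, the dimension bound is attained and $M<c_L$ yields nothing new, at every horizon.
\end{itemize}
Section IV draws the consequences for simulation and control, and Section V contains examples.

\section{Preliminaries}
We write $[l,j]=\{l,\dots,j\}$ and denote by $z_I$ the stacked entries of a sequence $z$ with indices in $I$. The Hankel matrix $H_L(z)$ has the columns $z_{[j,j+L-1]}$. The sequence is persistently exciting (PE) of order $L$ if $H_L(z)$ has full row rank. The unit vectors of $\R^M$ are $e_0,\dots,e_{M-1}$. ``Almost every'' refers to Lebesgue measure, and the dimension of a set is its Hausdorff dimension.

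As in \cite{Flat}, we consider a flat system of order $n\ge1$ in the coordinates $\xi_k=y_{[k,k+n-1]}$ of its flat output,
\begin{equation}\label{sys}
y_{k+n}=\Phi(u_k,\xi_k)=\mathrm a^\top\Psi(u_k,\xi_k),
\end{equation}
with scalar $u_k,y_k$, known basis functions $\Psi=(\psi_1,\dots,\psi_r)$ and unknown $\mathrm a\in\R^r$. The following is assumed throughout.

\begin{assumption}\label{A}
The map $\Psi$ is real analytic on $\R^{n+1}$. For every $\xi$, the function $\Phi(\cdot,\xi)$ maps $\R$ onto $\R$ and has a nonvanishing derivative. Some $\psi_i$ is not a linear combination of $1$, $\Phi$ and the entries of $\xi$.
\end{assumption}

The last condition only excludes the affine case. By the first two, \eqref{sys} can be solved as $u_k=\gamma(y_{[k,k+n]})$ with $\gamma$ analytic. Hence, we identify trajectories with their outputs, which are arbitrary. The map from the initial state and the input to $y\in\R^N$ is a diffeomorphism. A statement for almost every $y$ therefore holds with probability one if the initial state and the input have a joint density.

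Let $\hat\Psi(u,y)$ be the sequence $\Psi(u_k,\xi_k)$, let $N\ge L>n$, and put $M=N-L+1$.

\begin{theorem}[{\cite[Proposition 1]{Flat}}]
Let $\{u_k\}_{k=0}^{N-n-1}$, $\{y_k\}_{k=0}^{N-1}$ be a trajectory of \eqref{sys} with $\hat\Psi(u,y)$ PE of order $L$. Then $\{\bar u_k\}_{k=0}^{L-n-1}$, $\{\bar y_k\}_{k=0}^{L-1}$ is a trajectory if and only if, for some $\alpha\in\R^M$,
\begin{equation}\label{rep}
\begin{bmatrix}H_{L-n}(\hat\Psi(u,y))\\ H_L(y)\end{bmatrix}\alpha=
\begin{bmatrix}\hat\Psi(\bar u,\bar y)\\ \bar y\end{bmatrix}.
\end{equation}
\end{theorem}

The ``if'' part needs no excitation, as is seen by multiplying each block row of the upper part by $\mathrm a^\top$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] A nonzero analytic function on a connected open set is nonzero almost everywhere.
\item[(F2)] A set defined by finitely many analytic conditions of the form $=0$ or $\ne0$ is a countable union of analytic manifolds \cite{BM}. By Sard's theorem, if its image under a coordinate projection is not null, the projection has an analytic section over some ball.
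\item[(F3)] The matrices whose row blocks all have rank at most $b$ on a common $d$-dimensional subspace form the zero set of finitely many integer polynomials. The same polynomials serve over every algebraically closed field of characteristic zero. This is elimination theory applied to the Grassmannian.
\end{enumerate}

\section{Data-Based Representation Without Persistency of Excitation}
In Section III.A, we define the represented set, and in Section III.B we bound it from below. Section III.C provides the rank estimates for the upper bounds in Section III.D. Generic basis functions are treated in Section III.E.

\subsection{The Represented Set}
\begin{definition}
The represented set $\mathcal R(y)\subseteq\R^L$ consists of all $\bar y$ for which \eqref{rep} holds with some $\bar u$ and $\alpha$.
\end{definition}

Put $G(w)=\Psi(\gamma(w),w_{[0,n-1]})$ for $w\in\R^{n+1}$, so that $\mathrm a^\top G(w)=w_n$. Let $\mathcal V_L$ be the space of functions on $\R^L$ spanned by the coordinates and by the $G_i(w_{[k,k+n]})$, $0\le k<L-n$. We define
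\[
c_L=\dim\mathcal V_L-L .
\]
With the recorded windows $y^j=y_{[j,j+L-1]}$, the set $\mathcal R(y)$ consists of the vectors $\bar y=H_L(y)\alpha$ for which
\begin{equation}\label{main}
\sum_{j=0}^{M-1}\alpha_jf(y^j)=f\Big(\sum_{j=0}^{M-1}\alpha_jy^j\Big)\quad\text{for all }f\in\mathcal V_L .
\end{equation}
This holds automatically for linear $f$, so it amounts to $c_L$ equations. Each $e_j$ is a solution.

By Assumption \ref{A}, some component $g$ of $G$ is not affine. We fix it, and let $p$ be the largest index for which $h=\partial g/\partial w_p$ is not constant.

\begin{lemma}\label{Lc}
The ratio $c_L/(L-n)$ is nonincreasing in $L$ and lies between $1$ and $r-1$. It equals $r-1$ if $\hat\Psi$ is PE of order $L$ along some trajectory.
\end{lemma}
\begin{proof}
The space $\mathcal V_{l+1}$ arises from $\mathcal V_l$ by adding the $r$ functions $G_i(w_{[l-n,l]})$. If a combination of them lies in $\mathcal V_l$, its shift lies in $\mathcal V_{l+1}$. Hence, the increments $c_{l+1}-c_l$ are nonincreasing and at most $r-1$, and $c_n=0$.

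A nontrivial combination of the functions $g(w_{[k,k+n]})$ is not affine, because its derivative with respect to $w_{k+p}$ is not constant for the last $k$ that occurs. Thus $c_L\ge L-n$.

Under PE, the $rL$ functions $G_i(w_{[k,k+n]})$, $0\le k<L$, are independent. Shifting the functions $w_0,\dots,w_{n-1}$ and $G_i(w_{[k,k+n]})$, $k<L-n$, by $n$ steps and using $w_{k+n}=\mathrm a^\top G(w_{[k,k+n]})$ shows that they are independent as well. They span $\mathcal V_L$, so $\dim\mathcal V_L=n+r(L-n)$.
\end{proof}

\subsection{Trajectories Above the Threshold}
Let $\K$ be the algebraically closed field of complex Puiseux series in $t$. For an element of $\K$, let $\ord$ denote its lowest exponent, with $\ord0=\infty$. For an integer $\beta\ge2$, we substitute the test sequence
\[
y^\star_s=t^{\beta^s}
\]
into Taylor series at the origin. By (F1), an analytic function of $y$ that is nonzero at $y^\star$ is nonzero almost everywhere.

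We call a matrix over $\K$ \emph{graded} if its entries have orders $\mu_i\nu_j$, with distinct integers $\mu_i$ and distinct integers $\nu_j$. All minors of a graded matrix are nonzero. Indeed, by the rearrangement inequality, exactly one term of each minor has least order.

\begin{lemma}\label{Ltest}
Every finite-dimensional space of analytic functions on $\R^b$ has a basis $\{f_i\}$ such that, for some $\beta$ and distinct integers $0\le\mu_i<\beta^b$,
\[
\ord f_i(y^\star_{[s,s+b-1]})=\mu_i\beta^s\quad\text{for all }s\ge0.
\]
For almost every $y$, all minors of $[f_i(y_{[s,s+b-1]})]_{i,s}$ are nonzero.
\end{lemma}
\begin{proof}
Order the monomials $w^m$ lexicographically, comparing the exponents of the last variable first. This is a well-order. Gaussian elimination gives a basis whose Taylor series have distinct least monomials $w^{m^i}$. Choose $\beta\ge2$ larger than all entries of all $m^i$, and put $\mu(m)=\sum_lm_l\beta^l$ and $\mu_i=\mu(m^i)$. The $\mu_i$ have distinct base-$\beta$ expansions.

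If $m$ comes after $m^i$ and $l$ is the last index where they differ, then $\mu(m)-\mu_i\ge\beta^l-(\beta^l-1)>0$. Since $w^m$ takes the value $t^{\mu(m)\beta^s}$, the orders are as claimed. The matrix is therefore graded at $y^\star$.
\end{proof}

\begin{proposition}\label{Plow}
For almost every $y\in\R^N$, the following holds with $e=M-c_L$.
\begin{enumerate}
\item[(a)] If $0\le e\le L$, then $\mathcal R(y)$ contains an $e$-dimensional analytic manifold through $y^{M-1}$. Any $e$ of the $L$ output samples are local coordinates on it.
\item[(b)] If $e\ge L$, then $\mathcal R(y)=\R^L$. Otherwise, $\mathcal R(y)$ is a null set.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Apply Lemma \ref{Ltest} to the $c_L$-dimensional space $\{f\in\mathcal V_L: df(0)=0\}$. Then \eqref{main} reads $E(\alpha)=0$, with $E_i(\alpha)=\sum_j\alpha_jf_i(y^j)-f_i(H_L(y)\alpha)$. The Jacobian of $E$ at $e_{M-1}$ has the entries
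\[
C_{ij}=f_i(y^j)-df_i(y^{M-1})\,y^j .
\]
At $y^\star$, a monomial $w^m$ of degree $|m|\ne1$ contributes
\[
t^{\mu(m)\beta^j}\Big(1-\sum_lm_l\,t^{(\mu(m)-\beta^l)(\beta^{M-1}-\beta^j)}\Big).
\]
The bracket has constant term $1$ for $j<M-1$ and equals $1-|m|\neq0$ for $j=M-1$. Hence $\ord C_{ij}=\mu_i\beta^j$.

The entries of $H_L(y^\star)$ have orders $\beta^l\beta^j$, and no $\mu_i$ is a power of $\beta$. Thus $C$ stacked on $H_L(y^\star)$ is graded, and all its minors are nonzero for almost every $y$. For each $I\subseteq[0,L-1]$ with $e$ elements, the map $\alpha\mapsto(E(\alpha),(H_L(y)\alpha)_I)$ is then a local diffeomorphism at $e_{M-1}$. This proves (a).

(b) If $M\ge\dim\mathcal V_L$, the matrix of Lemma \ref{Ltest} for $\mathcal V_L$ has full row rank, so every $\bar y$ is represented. Otherwise, some nonzero $f\in\mathcal V_L$ vanishes at all $y^j$, and hence on $\mathcal R(y)$.
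\end{proof}

Part (b) is a generic rank statement of the kind found in \cite{Boulle}, and is included for completeness. Part (a) suggests the threshold $M=c_L$. To confirm it, we must exclude solutions of \eqref{main} anywhere in $\R^M$, including those that depend on the data in a special way.

\subsection{Rank Estimates}
The idea is that a solution $\alpha$ must change in many directions when certain samples are perturbed (Lemma \ref{Lmove}), whereas the unperturbed samples leave it few directions (Lemma \ref{Lrigid}).

We start with a bound for graded matrices. It is a relative of the subspace design bounds of \cite{GK}. The device of following sorted leading indices through separated scales comes from the theory of limit linear series \cite{EH}.

\begin{lemma}\label{Lgraded}
Let $b,B,\kappa$ be positive integers with $B-b>B/\kappa$. Let $A\in\K^{JB\times M}$ be graded with $\mu_1<\dots<\mu_{JB}$, and split it into $J$ blocks of $B$ consecutive rows. If every block has rank at most $b$ on a subspace $W\subseteq\K^M$ of dimension $d>b^2\kappa^3$, then
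\begin{equation}\label{design}
M-d\ge J(1-1/\kappa)(B-b-B/\kappa).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Leading indices.} Number the columns so that $\nu_1>\dots>\nu_M$. For $v\ne0$, put
\[
\varphi_v(\mu)=\min_j(\ord v_j+\mu\nu_j).
\]
For irrational $\mu$, the minimizer is unique. We call it the leading index of $v$ at $\mu$. It is nondecreasing in $\mu$. If some vectors have distinct leading indices, their values $\varphi(\mu)$ differ modulo $\mathbb Q$. Hence, they are independent, and every nonzero combination has one of these leading indices.

The space $W$ has a basis with $d$ distinct leading indices. To see this, choose the $d$-set $\Sigma$ that minimizes $\ord\pi_\Sigma+\mu\sum_{j\in\Sigma}\nu_j$, where $\pi_\Sigma$ are the maximal minors of a basis matrix. By Cramer's rule, the basis that restricts to the identity on $\Sigma$ has the leading indices $\Sigma$. Thus $W$ has exactly $d$ leading indices $s_1(\mu)<\dots<s_d(\mu)$.

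\emph{One block.} Separate the blocks by irrational values of $\mu$. Fix a block, let $\mu^-<\mu^+$ be the values that enclose it, and put $s_i^\pm=s_i(\mu^\pm)$.

For $i\le i'$, take the span of the basis vectors at $\mu^-$ with leading indices $s_i^-,\dots,s_d^-$. Intersect it with the span of those at $\mu^+$ with leading indices $s_1^+,\dots,s_{i'}^+$. The resulting space $W_{i,i'}$ has dimension at least $i'-i+1$. On $[\mu^-,\mu^+]$, its nonzero elements have leading indices in $[s_i^-,s_{i'}^+]$. In particular, $\delta_i=s_i^+-s_i^-\ge0$.

Call row $q$ \emph{clean} for $v$ if the minimum defining $\varphi_v(\mu_q)$ is attained once. We always have $\ord(Av)_q\ge\varphi_v(\mu_q)$, with equality at clean rows. At every other row, the leading index of $v$ increases. Hence, at most $s_{i'}^+-s_i^-$ rows of the block are not clean for a nonzero $v\in W_{i,i'}$. If $i'\ge i+b$, the block annihilates some such $v$, and then no row is clean. Therefore,
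\begin{equation}\label{jump}
s_{i'}^+-s_i^-\ge B\quad\text{whenever }i'\ge i+b .
\end{equation}

\emph{Few indices are slow.} Put $x=B/\kappa$ and call $i$ \emph{slow} if $\delta_i\le B-b-x$. If $i'\ge i+b$ and $i'$ is slow, \eqref{jump} gives $s_{i'}^-\ge s_i^-+x$. Select the first slow index and every $(b\kappa)$-th one after it, say $i_1<\dots<i_U$. The values $s^-_{i_l}$ are then at least $B$ apart, so the intervals $[s_{i_l}^-,s_{i_l}^+]$ are disjoint.

Choose nonzero $v^l\in W_{i_l,i_l}$. For $l<l'$, the function $\varphi_{v^{l'}}-\varphi_{v^l}$ is strictly decreasing on $[\mu^-,\mu^+]$. Suppose that there are clean pairs $(q_0,v^{l_0}),\dots,(q_b,v^{l_b})$ with both $q$ and $l$ strictly increasing. Undoing an inversion strictly decreases the sum of the corresponding values of $\varphi$. Hence, in $\det[(Av^{l_k})_{q_{k'}}]$, the diagonal term has strictly least order. This minor is nonzero, which contradicts the rank bound.

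Consequently, each of the $B+U-1$ diagonals of the $B\times U$ array of pairs $(q,v^l)$ contains at most $b$ clean pairs. Each $v^l$ has at least $b+x$ clean rows. Thus $U(b+x)\le b(B+U)$, that is, $U\le b\kappa$. There are therefore at most $b^2\kappa^2<d/\kappa$ slow indices, and
\[
\textstyle\sum_i\delta_i\ge d(1-1/\kappa)(B-b-B/\kappa).
\]
We add this over all blocks. A sum of $d$ distinct elements of $[1,M]$ can increase by at most $d(M-d)$, which gives \eqref{design}.
\end{proof}

For $\varepsilon\in(0,1)$, we now set
\begin{equation}\label{const}
\kappa=\lceil7/\varepsilon\rceil,\qquad b=(n+1)\kappa,\qquad D=b^2\kappa^3 .
\end{equation}
Apply Lemma \ref{Ltest} to $\mathcal V_b$ and discard the function with the least $\mu_i$. The remaining $B=b+c_b-1$ functions form a map $F:\R^b\to\R^B$, with $1\le\mu_1<\dots<\mu_B<\beta^b$. For an interval $I\subseteq[0,L-1]$ with $b$ elements, let $A_I(y)$ have the columns $F(y_{j+I})$, $0\le j<M$. Every solution of \eqref{main} satisfies
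\begin{equation}\label{block}
A_I(y)\alpha=F(\bar y_I),\qquad\bar y=H_L(y)\alpha .
\end{equation}
Notice that the right-hand side depends on only $b$ numbers.

\begin{lemma}\label{Lrigid}
For almost every $y$, the following holds. Consider disjoint intervals $I\subseteq[0,L-1]$ with $b$ elements each, covering at least $(1-1/\kappa)L$ positions. If all $A_I(y)$ have rank at most $b$ on a subspace $W\subseteq\R^M$, then
\[
\dim W\le\max\{D,\;M-(1-\varepsilon)c_L\}.
\]
\end{lemma}
\begin{proof}
Let $J$ be the number of intervals. By Lemma \ref{Lc}, $c_b\ge b-n\ge\max\{\kappa,b/2\}$, and hence $B-b-B/\kappa\ge(1-4/\kappa)c_b$. The same lemma gives
\[
c_b\ge\frac{b-n}{L-n}\,c_L\ge(1-1/\kappa)\frac bL\,c_L .
\]
The right-hand side of \eqref{design} is thus at least $(1-1/\kappa)^3(1-4/\kappa)c_L\ge(1-\varepsilon)c_L$.

For $I=[k,k+b-1]$, the entries of $A_I(y^\star)$ have orders $(\mu_i\beta^k)\beta^j$, and $\beta^k\le\mu_i\beta^k<\beta^{k+b}$. Stacking the $A_I(y^\star)$ from left to right therefore gives a matrix as in Lemma \ref{Lgraded}. Hence, no subspace of $\K^M$ of a dimension $d$ above the claimed bound satisfies the rank conditions. By (F3), some polynomial in the entries is nonzero at $y^\star$ and vanishes whenever such a subspace exists. It is nonzero for almost every $y$. There are finitely many choices of $d$ and of the intervals, which completes the proof.
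\end{proof}

\begin{lemma}\label{Lmove}
Let $\alpha(y)$ be an analytic solution of \eqref{main} on a ball $\mathcal O\subseteq\R^N$. Suppose that its support is constant and has at least two elements, the two largest being $j_1>j_2$. For $n<T\le L$, put $\mathcal T=[L-T,L-1]$ and $S=(j_1+\mathcal T)\cup(j_2+\mathcal T)$. If $\partial\alpha/\partial y_S$ has rank at most $d$ on $\mathcal O$, then
\[
T\le(2n+3)d+2n .
\]
\end{lemma}
\begin{proof}
Let $Q(\alpha,y)$ be any analytic function with $Q(\alpha(y),y)\equiv0$. Its partial gradient with respect to $y_S$, taken with $\alpha$ fixed, lies in the row space of $\partial\alpha/\partial y_S$. Gradients whose last nonzero entries have distinct positions in $S$ are independent. Hence:

\smallskip
\noindent$(*)$ At each $y$, at most $d$ elements of $S$ occur as the position of the last nonzero entry of such a gradient $\partial_yQ$.
\smallskip

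\emph{Step 1.} Write $z_s=y_{[s,s+n]}$ and $\bar z_k=\sum_j\alpha_jz_{k+j}$, where $k$ ranges over the $T-n$ elements of $[L-T,L-n-1]$. By \eqref{main}, the functions $Q_k=\sum_j\alpha_jg(z_{k+j})-g(\bar z_k)$ vanish along the solution. We have
\[
\frac{\partial Q_k}{\partial y_s}=\sum_{j+l=s-k}\alpha_j\big(\partial_lg(z_{k+j})-\partial_lg(\bar z_k)\big).
\]
Since $\partial_lg$ is constant for $l>p$, this is zero for $s>k+j_1+p$. At $s=k+j_1+p\in S$, it equals $-\alpha_{j_1}\tilde Q_k$, where
\[
\tilde Q_k=h(\bar z_k)-h(z_{k+j_1}).
\]
By $(*)$ and (F1), $\tilde Q_k$ vanishes identically along the solution for all but at most $d$ values of $k$. Let $\mathcal K$ be the set of those $k$ for which it does, so that $|\mathcal K|\ge T-n-d$.

\emph{Step 2.} We apply $(*)$ to the $\tilde Q_k$, $k\in\mathcal K$. Define polynomials in $x$ by
\[
P[z]=\sum_{l=0}^n\partial_lh(z)\,x^{n-l},\qquad \chi=\sum_j\alpha_jx^{j_1-j}.
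\]
Then $\chi=\alpha_{j_1}+\alpha_{j_2}x^\Delta+\cdots$ with $\Delta=j_1-j_2$. The derivative of $\tilde Q_k$ with respect to $y_{k+j_1+n-o}$ is the coefficient of $x^o$ in
\[
R_k=\chi\,P[\bar z_k]-P[z_{k+j_1}].
\]
Let $\mathcal P$ be the span of all $P[z]$, $z\in\R^{n+1}$. It is nonzero because $h$ is not constant, and it has dimension at most $n+1$. Apply Lemma \ref{Ltest} to the coordinate functions of $P[\cdot]$ in a basis of $\mathcal P$. This allows us to fix $y\in\mathcal O$ such that any $n+1$ of the $P[z_s]$ span $\mathcal P$.

We claim that $R_k\equiv0\pmod{x^{\Delta+n+1}}$ holds for at most $n$ values of $k$. Otherwise, by linear combination, every $P^*\in\mathcal P$ satisfies $\chi\bar P\equiv P^*$ for some $\bar P\in\mathcal P$. Choose $P^*\ne0$ with the largest order of vanishing $o\le n$ at $x=0$. Then $\bar P$ has order $o$ as well. The element
\[
P^*-\alpha_{j_1}\bar P\equiv(\chi-\alpha_{j_1})\bar P\pmod{x^{\Delta+n+1}}
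\]
of $\mathcal P$ is nonzero and has order $o+\Delta>o$. This contradiction proves the claim.

The polynomial $R_k$ has no terms of degree strictly between $n$ and $\Delta$. For at least $|\mathcal K|-n$ values of $k\in\mathcal K$, its order therefore lies in $[0,n]\cup[\Delta,\Delta+n]$. The last nonzero entry of $\partial_y\tilde Q_k$ then has a position in $(j_1+[k,k+n])\cup(j_2+[k,k+n])\subseteq S$. Each position arises from at most $2n+2$ values of $k$. By $(*)$, we obtain $T-2n-d\le(2n+2)d$.
\end{proof}

\subsection{Trajectories Below the Threshold}
The following proposition is the main result.

\begin{proposition}\label{Pmain}
Let Assumption \ref{A} hold, let $\varepsilon\in(0,1)$, and let
\[
L\ge L_0(n,\varepsilon)=6(n+1)^3\lceil7/\varepsilon\rceil^6 .
\]
Then the following holds for almost every $y\in\R^N$.
\begin{enumerate}
\item[(a)] If $M\le(1-\varepsilon)c_L$, every solution of \eqref{main} is $0$ or $\pm e_j$. In particular,
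\[
\mathcal R(y)\subseteq\{0,\pm y^0,\dots,\pm y^{M-1}\}.
\]
\item[(b)] For any $M$, we have
\[
\dim\mathcal R(y)\le\max\{\varepsilon L,\;M-(1-\varepsilon)c_L\}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
We use the constants \eqref{const} and put $T=(2n+3)(D+1)$. Since $2n+3\le\frac52(n+1)$ and $D\ge2\kappa+5$,
\begin{equation}\label{room}
2T+2b\le6(n+1)D\le L/\kappa .
\end{equation}

(b) Fix $y$ as in Lemma \ref{Lrigid}, and take $\lfloor L/b\rfloor$ disjoint intervals. By (F2), the solutions of \eqref{main} form a countable union of manifolds. Let $W$ be a tangent space to one of them. Differentiating \eqref{block} shows that $A_I(y)W$ lies in the range of $dF(\bar y_I)$, which has dimension at most $b$. Lemma \ref{Lrigid} bounds $\dim W$, and $D\le\varepsilon L$ by \eqref{room}. Since $\mathcal R(y)$ is a linear image of the solution set, (b) follows.

(a) Suppose that the records admitting another solution do not form a null set. By (F2), there is an analytic solution $\alpha(y)\notin\{0,\pm e_j\}$ with constant support on a ball $\mathcal O$.

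First, let the support have at least two elements, and use the notation of Lemma \ref{Lmove} and its proof. Remove $\mathcal T$ and $\mathcal T-\Delta$ from $[0,L-1]$. At most two intervals remain, with at least $L-2T$ elements in total. By \eqref{room}, they contain disjoint intervals $I$ with $b$ elements each that cover at least $(1-1/\kappa)L$ positions.

For such an $I$ and every $j$ in the support, $j+I$ is disjoint from $S$. For $j=j_1$, this holds by construction. For $j\le j_2$, all elements of $j+I$ are smaller than $\min S$. Differentiating \eqref{block} with respect to $y_S$ therefore gives
\[
A_I(y)\frac{\partial\alpha}{\partial y_S}=dF(\bar y_I)\frac{\partial\bar y_I}{\partial y_S}.
\]
We apply Lemma \ref{Lrigid} to the range of $\partial\alpha/\partial y_S$. It shows that this matrix has rank at most $D$ almost everywhere on $\mathcal O$, and hence everywhere by continuity. Lemma \ref{Lmove} now gives $T\le(2n+3)D+2n$, a contradiction.

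Second, let $\alpha(y)=\vartheta(y)e_j$ with $\vartheta\notin\{0,\pm1\}$. Then $g(\vartheta z)=\vartheta g(z)$ holds for $z=z_j$ and for $z=z_{j+n+1}$. There is a hypersurface in $\mathcal O$ on which $\vartheta$ is constant. Its normal vector cannot be supported in both of the disjoint index sets of $z_j$ and $z_{j+n+1}$. Hence, one of these two vectors covers an open subset of $\R^{n+1}$ along the hypersurface. By analyticity, $g(\vartheta z)=\vartheta g(z)$ holds for all $z$ with this constant $\vartheta$. A nonzero Taylor coefficient of $g$ of degree $m\ge2$ yields $\vartheta^m=\vartheta$, again a contradiction.
\end{proof}

The exceptions in (a) are necessary. If $G$ is odd, then $0$ and all $-e_j$ solve \eqref{main}.

By Lemma \ref{Lc}, the number $r_*=1+\lim_{L\to\infty}c_L/L$ exists and satisfies $2\le r_*\le r$. It equals $r$ if $\hat\Psi$ can be made PE of every order.

\begin{corollary}\label{Claw}
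Let Assumption \ref{A} hold, and let $L\to\infty$ with $N/L\to\theta$. For each $L$, choose $y\in\R^N$ outside a suitable null set. Then
\[
\frac{\dim\mathcal R(y)}{L}\to\min\big\{1,\max\{0,\theta-r_*\}\big\}.
\]
If $\theta<r_*$, the conclusion of Proposition \ref{Pmain}(a) holds for all large $L$.
\end{corollary}
\begin{proof}
We have $M/L\to\theta-1$ and $c_L/L\to r_*-1$. Combine Proposition \ref{Plow} with Proposition \ref{Pmain} for $\varepsilon=1,\frac12,\frac13,\dots$, omitting the first value.
\end{proof}

Thus, when $r_*=r$, about $rL$ of the $(r+1)L$ samples required by Theorem 1 are spent before the first new trajectory appears. For an LTI system written with $r=1$, the value $N=rL$ merely marks the first complete window.

\begin{remark}\label{Rshort}
The bound $L_0$ is far beyond practical horizons. A smaller range of $M$ is covered much earlier. For any $b>n$, the conclusion of Proposition \ref{Pmain}(a) holds for almost every $y$ if
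\[
L\ge(4n+8)(b+1)\quad\text{and}\quad M\le b+c_b .
\]
Indeed, take $T=(2n+3)(b+1)$ in the proof. An interval $I$ with $b$ elements survives the removal. If $A_I(y)$ is formed with the full basis of $\mathcal V_b$, it is injective by Lemma \ref{Ltest}. Hence $\partial\alpha/\partial y_S$ has rank at most $b$, which contradicts Lemma \ref{Lmove}. The case of a single nonzero coefficient is unchanged.
\end{remark}

\subsection{Generic Basis Functions}
The loss $\varepsilon$ disappears if the basis functions are generic and sufficiently flexible. Only the span of $\Psi$ matters in \eqref{rep}, so we may take $\psi_1=\Phi$. The proof is a parameter count in the style of \cite{Sontag}, with an additional step for coinciding points.

\begin{proposition}\label{Pgen}
Fix $\Phi$ as in Assumption \ref{A}, $N\ge L>n$ and $r\ge3$, and put $c=(r-1)(L-n)$. Let $\psi_1=\Phi$, and let $\psi_2,\dots,\psi_r$ be polynomials with a fixed degree bound of at least $N+L$. For almost all coefficients and almost every $y$, the following holds. If $M<c$, then $\mathcal R(y)=\{y^0,\dots,y^{M-1}\}$. If $M\ge c$, then $\dim\mathcal R(y)=\min\{L,M-c\}$.
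\end{proposition}
\begin{proof}
Fix a record whose points $\zeta_s=(u_s,\xi_s)$ are distinct, as is the case for almost every record. Let $\bar\zeta_k(\alpha)$ be the corresponding points of the trajectory $H_L(y)\alpha$. Define the signed measures
\[
m_k(\alpha)=\sum_j\alpha_j\delta_{\zeta_{k+j}}-\delta_{\bar\zeta_k(\alpha)},\qquad0\le k<L-n .
\]
Then \eqref{main} states that all $m_k$ annihilate $\psi_2,\dots,\psi_r$. Let $\varrho$ be the dimension of the span of the $m_k$. The polynomials can interpolate arbitrary values on the supports. Hence, a given $\alpha$ imposes $(r-1)\varrho$ independent linear conditions on the coefficients. We distinguish three cases.

If $\varrho=0$, then $m_0=0$, so $\alpha$ is a unit vector.

If $1\le\varrho<L-n$, there is a relation $\sum_{k=0}^\varrho\lambda_km_k=0$ with $\lambda\ne0$. Its mass at $\zeta_s$ gives
\[
\sum_k\lambda_k\alpha_{s-k}=\sum_{k:\,\bar\zeta_k=\zeta_s}\lambda_k\quad\text{for all }s,
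\]
where $\alpha$ is extended by zero. Convolution with $\lambda$ is injective. For each of the finitely many coincidence patterns, $\alpha$ is therefore determined by $\lambda$ up to the scaling of $\lambda$. These $\alpha$ lie in a semialgebraic set of dimension at most $\varrho$, which is a finite union of manifolds. On each of them, the independence of $\varrho$ selected measures is an open condition. Where it holds, the pairs of $\alpha$ and coefficients annihilated by these measures form a manifold of codimension $(r-1)\varrho>\varrho$. Its dimension is smaller than the number of coefficients. Thus, almost no coefficients admit a solution of this type.

Finally, the condition $\varrho=L-n$ defines an open set of $\alpha$. On it, the $c$ equations are a submersion with respect to the coefficients. By Sard's theorem, for almost all coefficients their solutions form a manifold of dimension $M-c$ or the empty set. For $M<c$, there are none.

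Fubini's theorem lets us exchange the roles of the record and the coefficients. The lower bound follows from Proposition \ref{Plow}, since $c_L\le c$.
\end{proof}

\begin{remark}
For the Gaussian kernel used in \cite{Flat}, the features of distinct points are linearly independent. If the $\zeta_s$ are distinct, the upper part of \eqref{rep} thus forces $\alpha$ to be a unit vector. Only recorded windows are represented exactly, for every $N$. This elementary observation is the case $r=\infty$ of the threshold.
\end{remark}

\section{Data-Based Simulation and Control from Short Records}
The simulation and output-matching equations of \cite[Propositions 2 and 3]{Flat} arise from \eqref{rep} by substituting $\bar y=H_L(y)\alpha$ and $\bar u=H_{L-n}(u)\alpha$, respectively. The second substitution assumes that $u$ is one of the basis functions. Either equation is solvable exactly when the desired trajectory belongs to $\mathcal R(y)$. For almost every record, Section III therefore gives three regimes.

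First, let the conditions of Proposition \ref{Pmain}(a) or Remark \ref{Rshort} hold. Then the equations are solvable only for the inputs and references of a recorded window, of its negative, or of the zero output. Under the conditions of Proposition \ref{Pgen} with $M<c$, only the recorded windows remain.

Second, let $c_L<M<c_L+L$. Almost every simulation or matching task is still unsolvable. However, any $M-c_L$ output samples can be prescribed near the last recorded window. In particular, if $M\ge c_L+2n$ and $L\ge2n$, we can prescribe the first $n$ and the last $n$ samples. Equation \eqref{rep} then provides an exact transfer between any two states sufficiently close to the initial and final states of that window, although the data cannot be PE of order $L$.

Third, for $M\ge c_L+L$, all tasks are solvable.

These statements concern exact solutions of the depth-$L$ representation. They do not quantify the accuracy of regularized least-squares approximations. Nor do they limit the information in the data. For linearly independent basis functions, Lemma \ref{Ltest} shows that almost every record of length $r+n$ determines $\mathrm a$. A record can thus determine the system many times over while its deep Hankel matrix represents nothing new.

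\section{Examples}
All values in this section are computed exactly.

\begin{example}
Consider Example 1 of \cite{Flat}, namely $y_{k+2}=u_k(y_k^2+2)$ with
\[
\Psi=(u,\;u\xi_1,\;u\xi_2,\;\xi_1\xi_2,\;u\xi_1^2,\;u\xi_2^2).
\]
Modulo $w_2$, the components of $G$ span the same space as $w_0w_1$ and the products of $w_2/(w_0^2+2)$ with $1,w_0,w_1,w_1^2$. Suppose that a combination of shifts of these five functions is linear. Applying $\partial^2/\partial w_k\partial w_{k+2}$ shows that the coefficients of the last four vanish at time $k$. The remaining products $w_kw_{k+1}$ are independent. Hence $c_L=5(L-2)$ and $r_*=6$.

For the horizon $L=50$ used in \cite{Flat}, Proposition \ref{Plow} gives a curve of new trajectories at $N=290$, local state transfers at $N=293$, and all trajectories at $N=339$. Theorem 1 needs $N\ge351$. Our upper bounds do not cover this short horizon. For large $L$, Corollary \ref{Claw} shows that almost every record with $N\le5.9L$ represents no trajectory beyond those listed in Proposition \ref{Pmain}(a).
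\end{example}

\begin{example}
Isolated new trajectories can appear at $M=c_L$. Let $y_{k+1}=u_k+y_k^2$, $\Psi=(u,\xi^2)$ and $L=3$, so that $c_3=2$. For $y=(1,2,-1,3)$, equation \eqref{main} becomes
\[
\alpha_0+4\alpha_1=(\alpha_0+2\alpha_1)^2,\qquad4\alpha_0+\alpha_1=(2\alpha_0-\alpha_1)^2 .
\]
Besides $0$, $e_0$ and $e_1$, it has the solution $\alpha=(21,-3)/25$. This yields the new trajectory $\bar y=(3,9,-6)/5$.
\end{example}

\begin{example}
The exceptional null set in Proposition \ref{Pmain} cannot be omitted. Let a record of length $3L$ consist of the windows $(v,\xi,w)$, $(v',\xi,w)$ and $(v,\xi,w')$, where the common segment $\xi$ has length $n$. Any $n+1$ consecutive positions avoid either the first or the last segment. For arbitrary basis functions, the weights $(-1,1,1)$ therefore represent the spliced trajectory $(v',\xi,w')$, which is in general new. If $r_*>3$ and $L$ is large, this record lies below the threshold.
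\end{example}

\section{Conclusions}
In this paper, we studied which trajectories the fundamental lemma for globally flat single-input single-output systems represents without persistency of excitation. For analytic basis functions and almost every noise-free record, new trajectories appear at a threshold that is asymptotically $r_*L$ samples. Here, $r_*=r$ if the basis functions can be excited of every order. Beyond the threshold, the dimension grows asymptotically by one per sample until all trajectories are represented. For $r\ge3$ and generic polynomial basis functions of high degree, this description is exact at every horizon. We have not shown that $M<c_L$ excludes new trajectories for all analytic basis functions at every horizon, and this remains open. A quantitative version for approximate solutions and noisy data is another topic for future work.

\end{document}
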